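# The price of binary latents: tight bounds for functional causal structures with two binary observed variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Spekkens showed that a functional causal structure with finite latent variables is observationally equivalent to one whose latent variables are bits. For two binary observed variables, they suggested that four bits may always be enough. We determine the cost of this reduction, comparing structures by their closed sets of feasible distributions. A structure with $r$ latent variables of any cardinality, finite or infinite, is equivalent to one with $O(r3^r)$ latent bits, and some such structures require $3^{r-O(\sqrt r)}$ bits. For each $r$ there are finitely many equivalence classes, and their number is triply exponential, namely $2^{2^{3^{r+o(r)}}}$. In the worst case, the latent cardinality needed to represent a class and the length of its shortest feasibility test are both $2^{3^{r+o(r)}}$. For any $k\ge4$ joint outcomes, the same results hold with $k-1$ in place of $3$.

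## 1 Introduction

To test a causal hypothesis against passive observations, one must know which distributions the hypothesis allows. A *functional causal structure* specifies the observed variables as functions of independent latent variables, and leaves the latent distributions free. A *feasibility test* decides whether a given distribution is allowed by the structure, and structures that allow the same distributions are *observationally equivalent*.

Lee and Spekkens [1] began the classification of these structures for two binary observed variables. Their first step was to replace a latent variable having $M$ values by $M-1$ latent bits. They then listed classes obtained from at most four bits, and suggested that this catalogue might be complete.

Later work bounded the cardinality of latent variables in general causal networks [2, 3]. In particular, Carathéodory's theorem shows that any one distribution of two observed bits can be reproduced using four values of each latent variable [2]. However, the values to be kept depend on the distribution. Such bounds do not say how large a structure must be to reproduce the whole feasible set of another structure.

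Here we answer that question. We first show that the cardinalities can be eliminated from the problem: for a fixed number $r$ of latent variables there is a finite catalogue, even if the variables are continuous. We also reduce the cost of an $M$-valued variable from $M-1$ bits to $O(\log M)$.

The resulting bounds are very large, and our main result is that they are essentially attained. We construct doubly exponentially many distributions of two bits whose feasibility can be prescribed independently, using only $r$ latent variables. Consequently the inductive scheme of [1] must be run to $3^{r+o(r)}$ bits before it has found every class with $r$ latent variables. In particular, no finite catalogue covers all $r$.

## 2 Setting up the problem

### 2.1 An example

Label the joint values of two observed bits by $0,1,2,3$. Take $r$ latent variables with values in $\{1,2,3\}$ and distributions $q_1,\dots,q_r$. Let the outcome be $j$ if they all equal $j$, and $0$ otherwise. For $j\ge1$ we have $p_j=\prod_iq_{i,j}$, so the inequality of arithmetic and geometric means gives
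$$p_1^{1/r}+p_2^{1/r}+p_3^{1/r}\le1 .$$
Equality holds only if $q_1=\dots=q_r$. Thus three observed probabilities, when they are extremal, can determine all $2r$ latent parameters and require three values of every latent variable. We shall use this effect to store information in a table with nearly $3^r$ entries.

### 2.2 Definitions and main result

We label the joint outcomes by $0,1,\dots,d$, where $d\ge3$ is fixed. Two binary observed variables correspond to $d=3$. Arrows between observed variables can be removed by substitution [1], so a *structure* is a function
$$f:\Omega_1\times\dots\times\Omega_r\to\{0,\dots,d\}.$$
The $\Omega_i$ are arbitrary nonempty measurable spaces, and $f$ is measurable. The *feasible set* $K_f$ consists of the laws of $f$ under all product distributions. We call $f$ and $g$ *equivalent* if $K_f=K_g$.

In [1], the $\Omega_i$ are finite and every latent value has positive probability. This gives a set $S_f$ whose closure is $K_f$. We call $f$ and $g$ *strictly equivalent* if $S_f=S_g$. Strict equivalence implies equivalence, so our lower bounds on bits, cardinalities and classes also hold in the convention of [1].

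A *feasibility test* for $f$ is a Boolean combination of polynomial equalities and inequalities that defines $K_f$. Its *length* is its number of symbols, where polynomials are written as sums of monomials and each real coefficient counts as one symbol. We study four quantities:

- $\mathrm{bits}(r)$ is the least $n$ such that every structure with $r$ latent variables is equivalent to one with $n$ latent bits.
- $\mathrm{card}(r)$ is the least $M$ such that every such structure is equivalent to one with $r$ latent variables having at most $M$ values each.
- $\mathrm{test}(r)$ is the least length that suffices for a feasibility test for every such structure.
- $\mathrm{classes}(r)$ is the number of equivalence classes of such structures.

**Theorem 2.2.1.** *All four quantities are finite. As $r\to\infty$, each of*
$$\mathrm{bits}(r),\qquad \log\mathrm{card}(r),\qquad \log\mathrm{test}(r),\qquad \log\log\mathrm{classes}(r)$$
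*is at least $d^{\,r-O(\sqrt r)}$ and at most $O(rd^r)$.*

Throughout, $\log$ has base 2 and vector norms are Euclidean. Constants in $O(\cdot)$ depend only on $d$. In local expansions we write $O_*(\cdot)$ when the constant may also depend on the structures under consideration.

## 3 Bounding the observational equivalence classes

### 3.1 Sufficiency of considering small subtables

Write $[d]=\{1,\dots,d\}$. A *subtable* of $f$ is a function $[d]^r\to\{0,\dots,d\}$ obtained by selecting $d$ values of each latent variable, with repetitions allowed.

**Lemma 3.1.1.** *Either $K_f$ is the union of the feasible sets of the subtables of $f$, or all $d+1$ outcomes can be obtained by varying one latent variable while the others are fixed.*

*Proof.* Let $p\in K_f$. Hold the distributions of all but one latent variable fixed, and let $v(x)$ be the law of the outcome when that variable equals $x$. Then $p$ is the mean of $v$. The mean of a bounded random vector in finite dimension lies in the convex hull of its range [2, Appendix A]. We may therefore make the latent distributions finitely supported, one at a time, without changing $p$.

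Choose finite sets $\Sigma_i\subseteq\Omega_i$ of minimum total size on which $p$ can be generated. By Carathéodory's theorem, $|\Sigma_i|\le d+1$. If all the sizes are at most $d$, then $p$ is feasible for a subtable.

Otherwise, suppose that $|\Sigma_1|=d+1$. Let $\Pi$ be the product of the probability simplices on $\Sigma_2,\dots,\Sigma_r$. The $d+1$ laws $v(x)$, $x\in\Sigma_1$, are continuous functions on $\Pi$. Let $\Pi'$ be the subset on which their convex hull contains $p$. It is nonempty and closed.

At any point of $\Pi'$, minimality implies that $p$ is not in the hull of any $d$ of these laws. Hence they are affinely independent, and $p$ is interior to their $d$-dimensional hull. It follows that $\Pi'$ is also open, and so $\Pi'=\Pi$. At a vertex of $\Pi$, the laws $v(x)$ are $d+1$ affinely independent point masses. This is the second alternative. ∎

In the second alternative, $K_f$ is the whole simplex, which can be represented with at most $d+1$ values per variable. In the first, $K_f$ is determined by which of the $(d+1)^{d^r}$ possible subtables occur. Keeping the latent values from one occurrence of each gives an equivalent structure. Therefore
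$$\mathrm{classes}(r)\le2^{(d+1)^{d^r}},\qquad \mathrm{card}(r)\le d\,(d+1)^{d^r}.\tag{3.1.1}$$

For feasibility tests we use Renegar's bound on quantifier elimination [5]. Consider an existential formula with a fixed number of free variables, $n$ quantified variables, and $s$ polynomials of degree at most $e\ge2$. It is equivalent to a quantifier-free formula with $(se)^{O(n)}$ polynomial conditions, each of degree $(se)^{O(n)}$. For a subtable, $n$, $s$ and $e$ are all $O(r)$. Taking a disjunction over subtables gives
$$\mathrm{test}(r)\le(d+1)^{d^r}r^{O(r)}.$$

### 3.2 Sufficiency of logarithmically many bits

**Lemma 3.2.1.** *In a structure with finite latent variables, an $M$-valued latent variable can be replaced by $2d\lceil\log M\rceil+2d-1$ latent bits, giving a strictly equivalent structure.*

*Proof.* Take $2d$ blocks of $\lceil\log M\rceil$ bits, and map the values of each block onto the $M$ values of the variable. Use the other $2d-1$ bits as switches, in the manner of [1]: select the first block whose switch is $1$, or the last block if there is none. The switches can produce any strictly positive distribution on the blocks. If no bit is deterministic, the selected value has full support, so no new observed distributions arise.

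Conversely, let $p\in S_f$. Fix the other latent distributions and define $v(x)$ as above. Then $p$ is in the relative interior of the hull of the $v(x)$.

Steinitz's theorem [6] says that an interior point of the hull of a set in $\mathbb R^e$, $e\ge1$, is interior to the hull of at most $2e$ points of the set. We can therefore choose $x_1,\dots,x_{2d}$, with repetitions allowed, so that the $v(x_l)$ have the same affine span as all the $v(x)$ and have $p$ in the relative interior of their hull. This is trivial if the span is a point.

Give block $l$ a full-support product distribution that yields $x_l$ with probability close to $1$. The corresponding outcome laws move only slightly and remain in the same affine span. So $p$ is still a strictly positive mixture of them, and the switches can produce this mixture. ∎

Combining the lemma with (3.1.1) gives $\mathrm{bits}(r)=O(rd^r)$. This proves the upper bounds in Theorem 2.2.1.

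## 4 Constructing structures that cannot be simplified

We shall construct many tables with $d$ values per latent variable, each having a feasible distribution that the others lack. We then show that any collection of these tables can be combined without adding latent variables.

To compare tables, we use the *score*
$$V_f(w)=\max_{p\in K_f}\sum_{j=1}^dw_j\ln p_j ,$$
for weights $w$ close to $\mathbf 1=(1,\dots,1)$. Outcome $0$ does not enter the score and serves as a failure outcome.

Let $\Delta$ be the simplex of distributions on $[d]$, let $u$ be its centre, and put $b=d-1$. A function on $\Delta^n$ is *multi-affine* if it is affine in each of its $n$ arguments. Such a function is the expectation of its *vertex values*, which are its values at deterministic assignments.

### 4.1 Simulating fair coins

It would be convenient to accept an outcome with a prescribed probability. A structure has no fixed source of randomness, since every latent distribution is free. The following lemma shows that maximizing the score supplies such a source.

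**Lemma 4.1.1.** *Let $h\ge1$ be an integer. Let $G_1,\dots,G_d:\Delta^n\to[1/(2b),1]$ be multi-affine, with vertex values in $b^{-h}\mathbb Z$. There is a structure $f$ with $n+O(h)$ latent variables, each taking values in $[d]$, such that as $w\to\mathbf 1$,*
$$V_f(w)=c_h(w)+\max_{y\in\Delta^n}\sum_jw_j\ln G_j(y)+O_*(|w-\mathbf 1|^4).$$
*The function $c_h$ is independent of the $G_j$, is continuous near $\mathbf 1$, and satisfies $c_h(\mathbf 1)\ge-O(h)$.*

The idea is simplest for $d=3$. Introduce a latent variable with distribution $s$, and forbid outcome $j$ whenever this variable equals $j$. At $w=\mathbf1$ this adds $\sum_j\ln(1-s_j)$ to the score, which favours the uniform distribution. Conditional on differing from $j$, the variable is then a fair bit. The full proof is in Appendix A.

### 4.2 Forcing the latent distributions

Let $m$ be large. We introduce $m$ *data variables*, with distributions $q_1,\dots,q_m\in\Delta$. We want to force the entries of $q_i$ to be powers of an entry of $q_{i-1}$. A multi-affine function cannot take powers directly, so it needs several copies of $q_{i-1}$. Duplicating each variable would multiply $r$ by a constant and lose the base $d$ in our bound. Instead, we obtain the copies from $O(\sqrt m)$ additional variables, by a real version of the codes in [7, Lemma 7].

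Put $D=d(d-1)$ and $\kappa=2D+1$. Place the indices $1,\dots,m$ at distinct points $(n_1,n_2)$ of a square integer grid of side $\lceil\sqrt m\rceil$. For each $\sigma\in\{0,\dots,\kappa-1\}$, partition the indices according to the value of $n_1+\sigma n_2$. Call the parts *lines*, regarding parts with different $\sigma$ as different lines. There are $O(\sqrt m)$ lines. Each index lies on exactly $\kappa$ of them, and two indices lie on at most one common line.

For each line $\ell$, introduce a *check variable* with distribution $z_\ell\in\Delta$. Introduce also three *probe variables* with distributions $v_1,v_2,v_3\in\Delta$. Define the *residuals*
$$R_\ell=|\ell|z_\ell-\sum_{i\in\ell}q_i,\qquad P^a=d\,v_a-\mathbf 1\quad(a=1,2,3),$$
and let $\mathcal R$ be the list of all of them. Each residual is a vector whose coordinates sum to zero.

For $i\in\ell$, we call $q_i+R_\ell$ the *copy of $q_i$ along $\ell$*. It does not involve the variable $q_i$. Copies of $q_i$ along different lines involve disjoint sets of variables.

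We next specify the distributions to be forced. Let $\eta\le1/(2dm)$ be a negative integer power of $b$, to be chosen below. Define $\Phi:\mathbb R^D\to\mathbb R^d$ by
$$\Phi_1=\eta\,c_1\cdots c_d,\qquad \Phi_e=\eta^{e+1}c_1\cdots c_{de}\quad(2\le e<d),\qquad \Phi_d=1-\sum_{e<d}\Phi_e .$$
Starting from $\theta_0=1$, let $q_i^*=\Phi(\theta_{i-1},\dots,\theta_{i-1})$, and let $\theta_i$ be its first coordinate. Then $q_i^*\in\Delta$, and its first $d-1$ coordinates are
$$\theta_i,\ \eta\theta_i^2,\ \dots,\ \eta\theta_i^{d-1},\qquad\text{where }\ \theta_i=\eta^{a_i},\quad a_0=0,\quad a_i=da_{i-1}+1.\tag{4.2.1}$$

Write $y$ for the list of all data, check and probe distributions. Let $y^*$ be the point at which $q=q^*$ and all residuals vanish. We measure distance from $y^*$ by the quantity $\rho\ge0$ given by
$$\rho^2=\sum_{R\in\mathcal R}|R|^2+\sum_i|q_i-q_i^*|^2 .$$

Set $\phi_1=\phi_1'=q_1^*$. For $i\ge2$, choose $2D$ lines through $i-1$ that do not contain $i$, and take the first coordinates of the copies of $q_{i-1}$ along them. Apply $\Phi$ to $D$ of these numbers to obtain $\phi_i$, and to the other $D$ to obtain $\phi_i'$. Finally, put
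$$U=\sum_{R\in\mathcal R}R,\qquad Q=\sum_{R\in\mathcal R}|R|^2+\kappa(\kappa-1)\sum_i\langle q_i-\phi_i,\;q_i-\phi_i'\rangle,\qquad Z=|U|^2-Q .$$

**Lemma 4.2.1.** *The function $Z$ is multi-affine, with vertex values in $\eta^{2d}\mathbb Z$. One can choose $\eta\ge m^{-O(1)}$ so that $\frac12\rho^2\le Q\le\kappa^2\rho^2$ for all $y$.*

*Proof.* The difference $|U|^2-\sum_R|R|^2$ is the sum of $\langle R,R'\rangle$ over ordered pairs of distinct residuals. Its only terms that are not multi-affine are the $|q_i|^2$. Each of these occurs $\kappa(\kappa-1)$ times, once for every ordered pair of lines through $i$.

The functions $q_i$, $\phi_i$ and $\phi_i'$ are multi-affine and involve disjoint sets of variables. Thus $\langle q_i-\phi_i,q_i-\phi_i'\rangle$ equals $|q_i|^2$ plus a multi-affine function, and the squares cancel in $Z$. At a vertex, all residuals and copies are integer vectors, while $\phi_i,\phi_i'\in\eta^d\mathbb Z^d$. This proves the first assertion.

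The first coordinate of a copy of $q_{i-1}$ has absolute value at most $m$, and differs from $\theta_{i-1}$ by at most $2\rho$. Every nonconstant coefficient of $\Phi$ has absolute value at most $\eta$. Hence $\phi_i$ and $\phi_i'$ are within $\lambda\rho$ of $q_i^*$, where $\lambda=O(\eta m^D)$. It follows that
$$\Big|\langle q_i-\phi_i,q_i-\phi_i'\rangle-|q_i-q_i^*|^2\Big|\le(2\lambda+\lambda^2)\rho^2 .$$
An inverse polynomial choice of $\eta$ gives $m\kappa^2(2\lambda+\lambda^2)\le\frac12$, which yields both bounds on $Q$. ∎

We fix this $\eta$. The purpose of $q^*$ is that a table on the data variables can encode a real number to $d^m$ binary places.

**Lemma 4.2.2.** *Put $\delta=2^{-d^m}$. For every $t\in[0,1]$ there is a multi-affine function $X(q)$, with integer vertex values in $[0,2\eta^{-2}]$, such that $|X(q^*)-t|\le\delta$.*

*Proof.* We have $\prod_iq^*_{i,d}\ge1-md\eta\ge\frac12$. By (4.2.1), each assignment of the data variables therefore has probability between $\frac12\eta^E$ and $\eta^E$ under $q^*$, where the exponents $E$ range over the set $\mathcal E_m$ defined by
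$$\mathcal E_0=\{0\},\qquad \mathcal E_i=\mathcal E_{i-1}+\{0,\ a_i,\ 2a_i+1,\ \dots,\ (d-1)a_i+1\}.$$

We claim that $\mathcal E_i$ has minimum $0$, maximum $da_i$, and consecutive differences at most $2$. Inductively, $\mathcal E_{i-1}$ runs from $0$ to $da_{i-1}=a_i-1$. Consecutive shifts differ by $a_i$ or $a_i+1$, so consecutive translates are separated by $1$ or $2$. The last translate ends at $da_i$, which proves the claim.

Choose one assignment for each exponent in $\mathcal E_m$, in increasing order, and denote their probabilities by $\pi_0,\dots,\pi_L$. Since $da_m\ge d^m$, we have
$$\pi_0\ge\tfrac12,\qquad \pi_{l-1}/\pi_l\le2\eta^{-2},\qquad \pi_L\le\delta .$$
Successive division with remainder writes $t$ as $\sum_ln_l\pi_l$ plus a remainder in $[0,\pi_L)$, with integers $0\le n_l\le2\eta^{-2}$. Give $X$ the value $n_l$ at the $l$th chosen assignment, and $0$ at all other vertices. ∎

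### 4.3 Giving each table a distribution of its own

Put $N=\lfloor\delta^{-1/2}/3\rfloor$ and $t_\alpha=\alpha/N$ for $\alpha=1,\dots,N$. Let $X_\alpha$ and $X_\alpha'$ be the functions that Lemma 4.2.2 provides for $t_\alpha$ and $t_\alpha^2$. Define
$$Y_\alpha=P^1_1\,P^2_1\,\big(2X_\alpha P^3_2-X_\alpha'P^3_1\big),$$
where $P^a_j$ is the $j$th coordinate of the probe residual $P^a$. This function is multi-affine, has integer vertex values, and satisfies $|Y_\alpha|\le6\eta^{-2}\rho^3$.

For a negative integer power $\varepsilon$ of $b$, set
$$G^\alpha_j=\frac{1+\xi_j^\alpha}{b},\qquad \xi^\alpha_j=2d\varepsilon\,U_j+2d\varepsilon^2Z+\varepsilon^3Y_\alpha .$$

**Lemma 4.3.1.** *One can choose $\varepsilon\ge m^{-O(1)}$ so that, for all $\alpha$ and $y$,*
$$\max_j|\xi_j^\alpha|\le\tfrac12\qquad\text{and}\qquad\sum_j\ln(1+\xi_j^\alpha)\le-\varepsilon^2\rho^2 .$$

*Proof.* We have $\rho\le m^{O(1)}$ and $|U|\le m^{O(1)}\rho$. Also, $|Z|$ and $|Y_\alpha|$ are at most $m^{O(1)}\rho^2$. Thus $|\xi_j^\alpha|\le m^{O(1)}\varepsilon\rho$, with a polynomial factor independent of $\alpha$ and $\varepsilon$.

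Since $\sum_jU_j=0$,
$$\sum_j\xi_j^\alpha=2d^2\varepsilon^2Z+d\varepsilon^3Y_\alpha,\qquad \tfrac12\sum_j(\xi_j^\alpha)^2\ge2d^2\varepsilon^2|U|^2 .$$
Take $\varepsilon$ small enough that $|\xi_j^\alpha|\le\frac12$. Using $\ln(1+\xi)\le\xi-\xi^2/2+\xi^3/3$ and $Z-|U|^2=-Q$, we obtain
$$\sum_j\ln(1+\xi_j^\alpha)\le-2d^2\varepsilon^2Q+m^{O(1)}\varepsilon^3\rho^2 .$$
Since $Q\ge\frac12\rho^2$, an inverse polynomial choice of $\varepsilon$ gives both assertions. ∎

We fix this $\varepsilon$. The functions $G_j^\alpha$ take values in $[1/(2b),1]$. Their vertex values are multiples of $b^{-1}\varepsilon^3\eta^{2d}=b^{-h}$, where $h=O(\log m)$. Let $f_\alpha$ be the structure that Lemma 4.1.1 provides for them. It has $m+O(\sqrt m)$ latent variables, each with $d$ values.

**Lemma 4.3.2.** *For each $\alpha$ there is a positive weight vector $w^\alpha$ such that*
$$V_{f_\alpha}(w^\alpha)>V_{f_\beta}(w^\alpha)\qquad\text{for every }\beta\ne\alpha.$$
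*It can be chosen so that any $p^\alpha\in K_{f_\alpha}$ attaining the score satisfies $p^\alpha_j\ge m^{-O(1)}$ for $j=1,\dots,d$.*

*Proof.* Fix $\alpha$ and $\beta\ne\alpha$. For small $\tau>0$, take
$$w=\mathbf 1+\tau\omega,\qquad \omega=(1,\ t_\alpha,\ -1-t_\alpha,\ 0,\dots,0).$$
Let $\hat y$ maximize $F(y)=\sum_jw_j\ln(1+\xi_j^\beta(y))$. We have $F(y^*)=0$, while Lemma 4.3.1 gives $F\le-\varepsilon^2\rho^2+O_*(\tau\rho)$ everywhere. Hence $\rho(\hat y)=O_*(\tau)$.

Expanding the logarithms about $y^*$ gives
$$F=-2d^2\varepsilon^2Q+2d\varepsilon\tau\langle\omega,U\rangle+F_3+\tau F_2 .$$
Here $F_3$ and $F_2$ are smooth, are independent of $\tau$, and vanish at $y^*$ to orders at least three and two, respectively. The gradient of $F_3+\tau F_2$ at $\hat y$ is therefore $O_*(\tau^2)$.

For small $\tau$, the probe distributions at $\hat y$ are close to $u$, so $F$ is stationary in each of them. A probe residual $P^a$ enters $Q$ only through $|P^a|^2$, and enters $U$ as a summand. Both $P^a$ and $\omega$ have coordinate sum zero, so stationarity gives
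$$P^a(\hat y)=\frac{\tau}{2d\varepsilon}\,\omega+O_*(\tau^2)\qquad(a=1,2,3).$$
Consequently, for every index $\gamma$,
$$Y_\gamma(\hat y)=\Big(\frac{\tau}{2d\varepsilon}\Big)^3\big(2t_\alpha X_\gamma(q^*)-X'_\gamma(q^*)\big)+O_*(\tau^4).$$

The quantity $2t_\alpha X_\gamma(q^*)-X'_\gamma(q^*)$ is within $3\delta$ of $t_\alpha^2-(t_\alpha-t_\gamma)^2$. Its value at $\gamma=\alpha$ thus exceeds its value at $\gamma=\beta$ by at least $N^{-2}-6\delta>0$. So there is $c>0$ such that, for all small $\tau$ and all $j$,
$$\ln G_j^\alpha(\hat y)\ge\ln G_j^\beta(\hat y)+c\tau^3 .$$
Since $\hat y$ is optimal for $\beta$ and $\sum_jw_j=d$, Lemma 4.1.1 gives
$$V_{f_\alpha}(w)-V_{f_\beta}(w)\ge dc\tau^3-O_*(\tau^4).$$
There are finitely many $\beta$, so one sufficiently small $\tau$ makes all these differences positive.

Decreasing $\tau$ if necessary, we have $w_j\ge\frac12$, and Lemma 4.1.1 gives $V_{f_\alpha}(w)\ge-O(h)$. Every term in the score is nonpositive. Hence $\ln p_j^\alpha\ge-O(h)=-O(\log m)$ for each $j\ge1$. ∎

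### 4.4 Composing the tables

Given a large $r$, choose $m=r-O(\sqrt r)$ so that the $f_\alpha$ have at most $r$ latent variables. Add unused $d$-valued variables until each has exactly $r$.

For a nonempty set $J\subseteq\{1,\dots,N\}$, define a structure $f_J$ as follows. Each of its $r$ latent variables is a pair $(\alpha_i,x_i)\in J\times[d]$. If all the labels $\alpha_i$ equal some $\alpha$, the outcome is $f_\alpha(x_1,\dots,x_r)$. Otherwise the outcome is $0$. Let $f_\emptyset$ be constantly $0$.

Clearly $K_{f_J}$ contains $K_{f_\alpha}$ for each $\alpha\in J$. In the region that concerns us, mixing labels gains nothing, because independent labels disagree too often.

**Lemma 4.4.1.** *Suppose that $p\in K_{f_J}$ and $p_j\ge2^{1-r}$ for $j=1,\dots,d$. Then there are $\beta\in J$ and $p'\in K_{f_\beta}$ with $p_j'\ge p_j$ for $j=1,\dots,d$.*

*Proof.* The hypothesis implies that $J$ is nonempty. Let $\mu_\gamma$ be the probability of label $\gamma$, averaged over the $r$ variables. Then $\sum_\gamma\mu_\gamma=1$, and the probability that all labels equal $\gamma$ is at most $\mu_\gamma^r$.

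Choose $\beta$ with $\mu_\beta$ largest, so that $\mu_\gamma\le\frac12$ for $\gamma\ne\beta$. Let $p'$ be the law of the outcome given that all labels equal $\beta$. If that event has probability zero, take any $p'\in K_{f_\beta}$. For $j\ge1$,
$$p_j\le\mu_\beta^rp_j'+\sum_{\gamma\ne\beta}\mu_\gamma^r\le\mu_\beta p_j'+(1-\mu_\beta)2^{1-r}\le\mu_\beta p_j'+(1-\mu_\beta)p_j .$$
Since $\mu_\beta>0$, the result follows. ∎

**Theorem 4.4.2.** *For all large $r$ there are distributions $p^1,\dots,p^N$, with $\log N\ge d^{\,r-O(\sqrt r)}$, having the following property. For every $J\subseteq\{1,\dots,N\}$, some structure with $r$ finite latent variables makes $p^\alpha$ feasible if and only if $\alpha\in J$.*

*Proof.* Take the distributions of Lemma 4.3.2 and the structures $f_J$. The bound on $N$ follows from $\log N=d^m/2-O(1)$. If $\alpha\in J$, then $p^\alpha\in K_{f_J}$.

Conversely, suppose that $p^\alpha\in K_{f_J}$. For large $r$ we have $p_j^\alpha\ge m^{-O(1)}\ge2^{1-r}$ for all $j\ge1$. Lemma 4.4.1 then gives some $\beta\in J$ with $V_{f_\beta}(w^\alpha)\ge V_{f_\alpha}(w^\alpha)$. By Lemma 4.3.2, $\beta=\alpha$. ∎

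## 5 Deriving the lower bounds

The $2^N$ structures $f_J$ are pairwise inequivalent, so $\mathrm{classes}(r)\ge2^N$.

There are $(d+1)^{2^n}$ structures with $n$ latent bits, and $(d+1)^{M^r}$ structures with $r$ latent variables of cardinality $M$. Smaller structures are covered by adding unused bits or repeating values. To represent all the $f_J$, one therefore needs
$$\mathrm{bits}(r)\ge\log N-O(1),\qquad \log\mathrm{card}(r)\ge\frac{\log N-O(1)}{r}.$$

Finally, consider tests of length at most $\Lambda$. With their real coefficients erased, there are $2^{O(\Lambda)}$ possible formulas. For each formula, the verdicts on $p^1,\dots,p^N$ are determined by the signs of at most $\Lambda N$ affine functions of at most $\Lambda$ coefficients.

A list of $n$ affine functions on $\mathbb R^\Lambda$ has at most $\sum_{i\le\Lambda}2^i\binom ni\le(2n+1)^\Lambda$ sign patterns. This follows by induction, since a new function adds two patterns for each old cell that its zero set cuts. If every $f_J$ has a test of length at most $\Lambda$, then
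$$2^N\le2^{O(\Lambda)}(2\Lambda N+1)^\Lambda .$$
Hence $\mathrm{test}(r)=\Omega(N/\log N)$.

Substituting $\log N\ge d^{\,r-O(\sqrt r)}$ completes the proof of Theorem 2.2.1. ∎

The same examples show that Lemma 3.2.1 is nearly optimal in its dependence on cardinality. Their latent variables have at most $M=dN$ values, and $r=O(\log\log M)$. Some of them need $\log M-O(1)$ bits, while the lemma uses $O(\log M\log\log M)$ in total.

## 6 Discussion

### 6.1 Future directions

The bounds of Section 3.1 concern closed feasible sets. We have not determined whether one such set can split into infinitely many strict equivalence classes when $r$ is fixed.

The loss of $O(\sqrt r)$ in the exponent comes from the check variables. All other auxiliary variables number $O(\log r)$. It is natural to ask whether $\mathrm{bits}(r)$ is within a polynomial factor of $d^r$. Our lower bound also leaves open the case of three outcomes, since both the coins and the direction $\omega$ require $d\ge3$.

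Our results concern exact feasibility, as do the tests of [1]. The distributions $p^\alpha$ are extremely close to one another, so the lower bounds do not rule out short tests at a fixed statistical tolerance.

### 6.2 Related work

The closest earlier results are the binary reduction of Lee and Spekkens [1] and the cardinality bound of Rosset, Gisin and Wolfe [2]. The first step of Lemma 3.1.1 is the argument of [2]. That work also saves one further value by a connectedness argument, after adding noise to the response functions. In our setting the functions must remain fixed, so we use the connectedness of the space of the other latent distributions.

Zhang, Tian and Bareinboim [3] give finite latent domains that suffice for counterfactual distributions. Zjawin, Wolfe and Spekkens [4] derive constraints from a known latent cardinality. In these works the response functions may vary with the distribution being explained. Theorem 2.2.1 shows how much changes when one function must account for an entire feasible set: for two observed bits, the necessary cardinality rises from a constant to $2^{3^{r+o(r)}}$.

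Several ingredients of our construction come from other subjects. Disjoint recovery sets with $O(\sqrt m)$ checks were used for private information retrieval by Fazeli, Vardy and Yaakobi [7]. Encoding arithmetic in independent distributions, including repeated powering, is familiar from the study of Nash equilibria [8, 9]. There each player has a separate payoff, whereas here all constraints must be enforced through $d$ observed probabilities. Recovering sums of squares from a few multi-affine polynomials is a use of Newton's identities, and a related device appears in Basu and Perrucci [10]. Reducing bias by adding independent digits is folklore. The counting in Section 5 follows Shannon's method [11].

## Appendix A: Simulating fair coins

We prove Lemma 4.1.1. Let $T\ge4$ be an integer depending only on $d$, to be fixed below. In addition to the $n$ given variables, whose joint value we denote by $x$, introduce one *gate variable* and $hT$ *coin variables*. All take values in $[d]$. Divide the coins into $h$ groups of size $T$.

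Suppose that the gate equals $j$. If any coin equals $j$, the outcome is $0$. Otherwise, identify $[d]\setminus\{j\}$ with $\mathbb Z_b$ by a fixed bijection, and add the coins in each group modulo $b$. Read the $h$ sums as the base-$b$ digits of an integer $I\in\{0,\dots,b^h-1\}$. The outcome is $j$ if $I<b^hG_j(x)$, and $0$ otherwise.

Let $g$, $s_l$ and $y$ be the distributions of the gate, the $l$th coin and the given variables. In computing the score we may assume that every $p_j$ with $j\ge1$ is positive. Then
$$p_j=g_j\,\widetilde G_j\prod_l(1-s_{l,j}),$$
where $\widetilde G_j$ is the conditional probability that $I<b^hG_j(x)$, given that the gate equals $j$ and no coin does. If $I$ were uniform, then $\widetilde G_j$ would equal $G_j(y)$.

**The bias of the digits.** Under this conditioning, the coins remain independent of each other and of $x$. For a nontrivial character $\chi$ of $\mathbb Z_b$, the Fourier coefficient of coin $l$ is
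$$\frac{\sum_{e\ne j}(s_{l,e}-1/d)\chi(e)}{1-s_{l,j}} .$$
Its modulus is at most $\zeta_l=\min\{1,\,2d|s_l-u|\}$. Indeed, the bound $1$ always holds, and if $2d|s_l-u|<1$ then the denominator is at least $\frac12$.

Fourier coefficients multiply under independent addition. By Fourier inversion, the sum of a group is therefore within total variation distance $b\prod_l\zeta_l$ of uniform, where the product is over that group. By the inequality of arithmetic and geometric means,
$$\prod_l\zeta_l\le\frac1T\sum_l\zeta_l^T\le\frac1T\sum_l\zeta_l^4.$$
Summing over the groups gives
$$|\widetilde G_j-G_j(y)|\le\frac{b(2d)^4}{T}\sum_{l=1}^{hT}|s_l-u|^4 .\tag{A.1}$$

**The cost of biasing a coin.** Take $w$ close enough to $\mathbf 1$ that $\frac12\le w_j\le2$, and put $\psi_w(s)=\sum_jw_j\ln(1-s_j)$. For $w$ near $\mathbf 1$, this function has an interior critical point $s^w$ on $\Delta$, given by
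$$1-s^w_j=\frac{b\,w_j}{\sum_ew_e}.$$
In particular, $|s^w-u|=O(|w-\mathbf 1|)$. The Hessian of $\psi_w$ is diagonal with entries at most $-\frac12$, so
$$\psi_w(s)\le\psi_w(s^w)-\tfrac14|s-s^w|^2\qquad(s\in\Delta).\tag{A.2}$$
The gate term $\sum_jw_j\ln g_j$ is maximized at $g^w=w/\sum_ew_e$. Define
$$c_h(w)=\sum_jw_j\ln g_j^w+hT\,\psi_w(s^w).$$
This function is continuous, and $c_h(\mathbf 1)=-d\ln d+hTd\ln(1-1/d)$.

**Comparison of the scores.** Since $G_j\ge1/(2b)$, we have
$$\ln\widetilde G_j\le\ln G_j+2b|\widetilde G_j-G_j|.$$
Since $\Delta$ has diameter $\sqrt2$, we also have
$$|s_l-u|^4\le16|s_l-s^w|^2+8|s^w-u|^4 .$$
Combining these with (A.1) and (A.2) gives a constant $C$, depending on $d$ but not on $T$, such that
$$\sum_jw_j\ln p_j\le c_h(w)+\sum_jw_j\ln G_j(y)+\Big(\frac CT-\frac14\Big)\sum_l|s_l-s^w|^2+Ch|s^w-u|^4 .$$
Fix $T\ge\max\{4,4C\}$. The third term is then nonpositive, which proves the required upper bound on $V_f(w)$.

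For the lower bound, take $g=g^w$, take $s_l=s^w$ for every $l$, and choose $y$ to maximize $\sum_jw_j\ln G_j(y)$. By (A.1),
$$\ln\widetilde G_j=\ln G_j(y)+O_*(|w-\mathbf 1|^4).$$
This gives the matching estimate. The structure has $n+hT+1=n+O(h)$ latent variables. ∎

## References

[1] C. M. Lee and R. W. Spekkens, Causal inference via algebraic geometry: feasibility tests for functional causal structures with two binary observed variables. *Journal of Causal Inference* 5 (2017). arXiv:1506.03880.

[2] D. Rosset, N. Gisin and E. Wolfe, Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18 (2018). arXiv:1709.00707.

[3] J. Zhang, J. Tian and E. Bareinboim, Partial counterfactual identification from observational and experimental data. *ICML* (2022). arXiv:2110.05690.

[4] B. Zjawin, E. Wolfe and R. W. Spekkens, Restricted hidden cardinality constraints in causal models. arXiv:2109.05656.

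[5] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation* 13 (1992).

[6] L. Danzer, B. Grünbaum and V. Klee, Helly's theorem and its relatives. *Proceedings of Symposia in Pure Mathematics* 7 (1963).

[7] A. Fazeli, A. Vardy and E. Yaakobi, PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

[8] R. S. Datta, Universality of Nash equilibria. *Mathematics of Operations Research* 28 (2003).

[9] K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39 (2010).

[10] S. Basu and D. Perrucci, Topology of real multi-affine hypersurfaces and a homological stability property. *Advances in Mathematics* 420 (2023).

[11] C. E. Shannon, The synthesis of two-terminal switching circuits. *Bell System Technical Journal* 28 (1949).
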